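# On the Approximability of Minimum Cost Communication Design for Decentralized Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limited communication estimation scheme of Alexandru, Pequito, Jadbabaie and Pappas, sensors exchange scalar states so that each can recover the state of both the plant and the network. Finding the cheapest communication graph for this scheme is NP-hard. We bound from both sides the factor within which it can be approximated in polynomial time; the lower bounds assume P ≠ NP. Let $\rho$ count the nonzero eigenvalues of the plant with geometric multiplicity at least two, and suppose first that sensors can read each incoming state. In the generic case $\rho=0$, sensors with memory admit the factor 2, whereas memoryless sensors admit 3 but not $2+\delta$, for an absolute constant $\delta>0$. For memoryless sensors and fixed $\rho\ge1$, the best factor lies between $\rho+1$ and $\rho+2$. It is exactly $\rho+1$ when the zero-cost links are strongly connected. For memoryless sensors that cannot discern incoming states, the problem is equivalent to directed Steiner tree up to an additive 3 in the factor, so no constant factor is possible.

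## I. Introduction

A network of sensors can observe a plant that none of its members observes alone. In the scheme of [1], [2], each sensor keeps one scalar, updates it from its measurement and its neighbors' scalars, and recovers the full state in finite time. The scheme was extended in [1] to memoryless sensors and to radio sensors, which cannot separate their neighbors' contributions. That paper also posed the design of a minimum cost communication graph, noted that it is NP-hard, and proposed an integer program and a greedy procedure. To our knowledge, no approximation guarantee has been given for this problem.

Guarantees are known for related problems. When estimation only requires strong connectivity [3], one can use the classical 2-approximation [4], which a recent preprint improves to a constant below 2 [5]. Rooted connectivity has been used to design networks with a central estimator [6], and link insertion for structural controllability is studied in [7]. Eigenvalue multiplicities were related to network connectivity in [8]. For $k$ path requirements in $k$ graphs that share arcs, the factor $k$ is optimal [9].

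The contributions of this paper are as follows. The first two concern sensors that read each incoming state, and all lower bounds assume P ≠ NP.

- (*i*) We show that removing memory makes the design strictly harder to approximate. For generic plants, we give a 2-approximation with memory and a 3-approximation without it. Without memory, the factor $2+\delta$ is impossible even for a scalar plant.
- (*ii*) We show that, when a strongly connected memoryless network is to be augmented, each nonzero eigenvalue of geometric multiplicity at least two adds exactly one to the best factor. With at least one such eigenvalue, dropping the connectivity assumption adds at most one more.
- (*iii*) We show that the design for memoryless radio sensors is as hard to approximate as directed Steiner tree, even for a plant with two states, and harder by at most an additive 3.

## II. Problem Statement

Consider the plant and measurements
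$$\mathbf x[k+1]=\mathbf A\mathbf x[k],\qquad y_i[k]=\mathbf c_i^\intercal\mathbf x[k],\quad i\in V=\{1,\dots,m\},$$
where $m\ge2$ and $\mathbf x[k]\in\mathbb R^n$. Let $\mathbf C$ have rows $\mathbf c_i^\intercal$. We assume that $(\mathbf A,\mathbf C)$ is rational and observable.

A *link* $j\to i$ lets sensor $i$ receive the state of sensor $j$, and a self-loop represents memory. For a set $E$ of links, let $\mathcal N_i=\{j: j\to i\in E\}$ and $\mathcal N(T)=\bigcup_{i\in T}\mathcal N_i$. The sensor states evolve as
$$\mathbf z[k+1]=\mathbf C\mathbf x[k]+\mathbf W\mathbf z[k],$$
where the weights $w_{ij}$ are real and vanish unless $j\in\mathcal N_i$. A *discerning* sensor $i$ reads $y_i$ and every $z_j$ with $j\in\mathcal N_i$. A *radio* sensor reads only $y_i$ and $z_i$. All sensors in a network are of the same type.

The set $E$ is *feasible* if some weights make $(\mathbf x,\mathbf z)$ observable from every sensor. In that case almost all weights do, and every superset of $E$ is feasible.

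*Problem 1* ([1, Problem 2]): Given $(\mathbf A,\mathbf C)$ and link costs $\Omega_e\in\mathbb Q_{\ge0}\cup\{\infty\}$, find a feasible set of minimum cost, denoted OPT.

Links of cost zero are *free*. Sensors are *memoryless* if all self-loops cost $\infty$, and *have memory* if all self-loops are free. In an *augmentation instance*, the free links form a strongly connected graph on $V$. An $\alpha$-approximation is a polynomial-time algorithm that returns a feasible set of cost at most $\alpha\cdot\mathrm{OPT}$ whenever OPT is finite.

*Problem 2:* Determine the factors $\alpha$ for which Problem 1 has an $\alpha$-approximation.

Let $\rho$ be the number of distinct nonzero eigenvalues of $\mathbf A$ with geometric multiplicity at least two. Almost every matrix with a given sparsity pattern has $\rho=0$. Indeed, $\det(s\mathbf I-\mathbf A)$ is affine in each free entry, so a repeated factor involves none of these entries and therefore divides $s^n$.

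## III. Terminology and Previous Results

A *cycle cover* is a set of vertex-disjoint directed cycles that contains every vertex. Let $\mathbf e_i$ be the $i$th unit vector.

**Theorem 1** ([10], [1, Lemma 2]). The pairs $(\mathbf W,\mathbf e_i^\intercal)$, $i\in V$, are all observable for some weights, and then for almost all weights, if and only if $E$ is strongly connected and contains a cycle cover. ⋄

**Theorem 2** (Rado–Perfect [11]). Let $\Phi_k$, $k\in I$, be finitely many finite sets of vectors. The largest independent family that takes at most one vector from each set has size
$$\min_{S\subseteq I}\Big(\operatorname{rank}\bigcup_{k\in S}\Phi_k+|I\setminus S|\Big).\qquad\diamond$$

A *biset* $X=(T,B)$ in a digraph is a pair of disjoint vertex sets with $T\neq\emptyset$. Its *inner set* is $T$ and its *outer set* is $T\cup B$. The bisets $X\wedge Y$ and $X\vee Y$ are obtained by intersecting and by uniting, respectively, the inner sets and the outer sets. An arc *enters* $X$ if its head is in $T$ and its tail is outside $T\cup B$. An arc set *covers* a function $p$ if at least $p(X)$ of its arcs enter each $X$.

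**Theorem 3** (Frank [12]). Let $p$ be a nonnegative integer function on bisets such that
$$p(X)+p(Y)\le p(X\wedge Y)+p(X\vee Y)\tag{1}$$
whenever $p(X),p(Y)>0$ and the inner sets meet. Then the arc vectors with entries in $[0,1]$ and total at least $p(X)$ on the arcs entering each $X$ form an integral polytope. ⋄

A *label cover* instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the left label to the right label. Throughout, $\varphi$ denotes a 3-CNF formula.

**Theorem 4** ([13]–[15]). The following can be constructed from $\varphi$ in polynomial time.

- (i) For each fixed $\eta>0$, a label cover instance over a fixed alphabet. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\eta$.
- (ii) For absolute constants $\Delta$ and $\gamma>1$, a graph of maximum degree at most $\Delta$ and an integer $k$. Its minimum vertex cover has size at most $k$ if $\varphi$ is satisfiable, and at least $\gamma k$ otherwise. ⋄

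## IV. Limited Communication Analysis and Reductions

Lemma 1 splits feasibility into strong connectivity and one condition per eigenvalue, and Lemma 2 optimizes over these conditions. Lemmas 3–5 supply the instances used in the lower bounds.

For $\lambda\in\operatorname{spec}(\mathbf A)\cup\{0\}$ and $T\subseteq V$, define
$$d_\lambda(T)=\dim\{\mathbf v\in\mathbb C^n:\mathbf A\mathbf v=\lambda\mathbf v,\ \mathbf c_i^\intercal\mathbf v=0\text{ for all }i\in T\}.$$
Set $\Gamma_0(T)=\mathcal N(T)$, and $\Gamma_\lambda(T)=\mathcal N(T)\cup T$ for $\lambda\ne0$.

**Lemma 1.** For discerning sensors, $E$ is feasible if and only if it is strongly connected and, for every $\lambda\in\operatorname{spec}(\mathbf A)\cup\{0\}$,
$$|\Gamma_\lambda(T)|\ge|T|+d_\lambda(T)\quad\text{for all nonempty }T\subseteq V.\tag{H$_\lambda$}$$
⋄

*Proof.* By the Popov–Belevitch–Hautus test, observability from sensor $i$ fails exactly when some $\lambda$ and some $(\mathbf v,\mathbf z)\neq0$ satisfy
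$$\mathbf A\mathbf v=\lambda\mathbf v,\qquad\mathbf c_i^\intercal\mathbf v=0,\qquad \mathbf z=0\text{ on }\mathcal N_i,$$
$$\mathbf C\mathbf v+\mathbf W\mathbf z=\lambda\mathbf z.\tag{2}$$

*(Necessity)* If $j$ cannot reach $i$, the initial state $(0,\mathbf e_j)$ is invisible to $i$. Now suppose that $T$ violates (H$_\lambda$). Consider the pairs with $\mathbf v$ in the space defining $d_\lambda(T)$ and $\mathbf z=0$ on $\Gamma_\lambda(T)$. They form a space of dimension greater than $m-|T|$, on which the rows of (2) indexed by $T$ hold identically. The other $m-|T|$ rows therefore have a nonzero solution in this space, and it is invisible to every $i\in T$.

*(Sufficiency)* Fix $i$. Row $i$ of (2) gives $\lambda z_i=0$. By Hall's theorem, (H$_0$) yields a cycle cover. If $\lambda\notin\operatorname{spec}(\mathbf A)\cup\{0\}$, then $\mathbf v=0$ and $z_i=0$, which Theorem 1 excludes for almost all weights.

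Fix one of the finitely many remaining $\lambda$ and drop the subscript. Any solution lies in
$$L=\{(\mathbf v,\mathbf z):\mathbf A\mathbf v=\lambda\mathbf v,\ \mathbf c_i^\intercal\mathbf v=0,\ \mathbf z=0\text{ on }\Gamma(\{i\})\}.$$
For $k\ne i$, let $\Phi_k$ consist of the functionals $\mathbf c_k^\intercal\mathbf v$ and $z_j$, $j\in\Gamma(\{k\})$, on $L$. For $T\ni i$, the sets $\Phi_k$ with $k\in T\setminus\{i\}$ have joint rank
$$d(\{i\})-d(T)+|\Gamma(T)|-|\Gamma(\{i\})|\ \ge\ \dim L-(m-|T|).$$
Theorem 2 gives a basis of the dual of $L$ with at most one member from each $\Phi_k$. It consists of functionals $\mathbf c_k^\intercal\mathbf v$, for $k$ in some set $B$, and of every $z_j$ with $j\notin\Gamma(\{i\})$, taken from some $\Phi_{\mu(j)}$. The indices $\mu(j)$ are distinct and lie outside $B$.

Put $w_{\mu(j)j}=t$ whenever $j\to\mu(j)\in E$, and set all other weights to zero. Let $J$ be the set of $j$ for which this link is absent. For such $j$ we have $\mu(j)=j$ and $\lambda\ne0$.

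The rows of (2) indexed by $B$ and by the $\mu(j)$ form a square system on $L$. In its determinant, the coefficient of the highest possible power of $t$ is $\pm\lambda^{|J|}$ times the determinant of the functionals indexed by $B$. This is nonzero, with the convention $\lambda^0=1$. Hence the system is nonsingular for almost all real weights. ∎

**Remark 1.** If $\lambda\ne0$ has geometric multiplicity one, strong connectivity implies (H$_\lambda$), because $d_\lambda\le1$ and $d_\lambda(V)=0$. Only $\rho+1$ conditions remain. If $\mathbf A$ is invertible, (H$_0$) says that $E$ contains a cycle cover. The proof follows the matroid approach to generic rank [16]. We need it in place of [1, Theorem 4], which can fail when $\rho\geq 1$ (see Section VI). ⋄

**Lemma 2.** The following can be computed in polynomial time, whenever a solution of finite cost exists.

- (i) For any $\lambda$, a cheapest link set satisfying (H$_\lambda$).
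- (ii) If $\lambda\ne0$ or the sensors have memory, a strongly connected link set satisfying (H$_\lambda$) that costs at most twice the cheapest such set. ⋄

*Proof.* The function $d=d_\lambda$ is a constant minus a rank function. It is therefore nonincreasing and supermodular, and $d(V)=0$ gives $d(T)\le|V\setminus T|$. It can be evaluated in polynomial time by linear algebra over $\mathbb Q(\lambda)$.

(i) This is a bipartite covering problem of the type solved in [17]. Let $V'$ be a copy of $V$. Represent each link $j\to i$ of finite cost by an arc $j'\to i$, and add free arcs $i'\to i$ if $\lambda\ne0$. Put
$$p(T,B)=\max\{0,\ |T|+d(T)-|B|\}$$
for $T\subseteq V$ and $B\subseteq V'$, and $p=0$ elsewhere.

Condition (H$_\lambda$) implies that $p$ is covered, since each in-neighbor of $T$ outside $B$ supplies an entering arc. For the converse, let $B$ be the set of all in-neighbors of $T$. Since $|T|$ and $|B|$ are modular, Theorem 3 applies.

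(ii) Include all free self-loops, and work in the digraph of links of finite cost. Let $f(T,B)=d(T)-|B|$. Let $h(T,B)=1$ if $B=\emptyset$ and $T\ne V$, and $h=0$ otherwise. As in (i), the required sets are those covering $g=\max\{f,h\}$.

We claim that $g$ satisfies (1) for $X=(T,B)$ and $Y=(T',B')$ whenever both values are positive, $T\cap T'\ne\emptyset$ and $T\cup T'\ne V$. This is immediate if both values come from $f$, or both from $h$. Otherwise, say $g(X)=f(X)$ and $g(Y)=h(Y)=1$. Then
$$f(X\wedge Y)\ge f(X)+|B\setminus T'|.$$
This proves (1) unless $B\subseteq T'$. In that case $h(X\vee Y)=1$, which again proves (1).

Fix $r\in V$ and write $g=g_1+g_2$, where $g_1$ is supported on the bisets with $r\notin T$ and $g_2$ on those with $r\in T$. By the claim, Theorem 3 applies to $g_1$.

For $g_2$, reverse all arcs and replace $(T,B)$ by $(V\setminus(T\cup B),B)$. The new inner set is nonempty whenever $g>0$. This operation preserves entering arcs and exchanges $\wedge$ with $\vee$. If two new inner sets meet, then $T\cup T'\ne V$, while $r\in T\cap T'$. So Theorem 3 applies again. We return the union of cheapest covers of $g_1$ and $g_2$.

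The constraints of these linear programs can be separated in polynomial time. Those from $h$ are minimum cut problems. The others are submodular minimizations over a lattice of bisets, once we fix an element of $T$ and, in (ii), whether $r\in T$. The ellipsoid method [18] then finds optimal vertices. ∎

The next lemma combines the cube gadget used for covering problems [19] with the recursive composition of Halperin and Krauthgamer [20].

**Lemma 3.** Fix $\varepsilon>0$. From $\varphi$ one can construct in polynomial time an acyclic digraph $R$, with terminals $s,t$ and arcs colored from a set of $N$ colors, in which every $s$–$t$ path has $N$ arcs. If $\varphi$ is satisfiable, some $s$–$t$ path uses all colors. Otherwise, each uses at most $\varepsilon N$ colors. ⋄

*Proof.* Let $M=\lceil2/\varepsilon\rceil$. Apply Theorem 4(i) with $\eta=1/(2M^2)$ and discard isolated vertices. The colors are the pairs $(e,\xi)$, where $e$ is an edge and $\xi\in\{0,1\}^\Sigma$. A left vertex with label $a$ *owns* the colors on its edges with $\xi_{\pi_e(a)}=1$. A right vertex with label $b$ owns those with $\xi_b=0$.

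For each vertex and label, make a path with one arc per owned color. Join the paths of each vertex in parallel, and join the resulting pieces in series. Call this digraph $R_1$. Its $s$–$t$ paths correspond to labelings, and each has as many arcs as there are colors. A labeling that satisfies all edges uses every color.

Suppose $\varphi$ is unsatisfiable, and take at most $M$ labelings. The left half of any one, combined with the right half of any one, satisfies at most a fraction $\eta$ of the edges. So on at least half of the edges, all projected left labels differ from all right labels. On such an edge, every $\xi$ that is zero on the former and one on the latter is missed. These labelings therefore jointly miss at least a fraction $\sigma=2^{-2M-1}$ of the colors.

Obtain $R_{l+1}$ from $R_l$ by replacing each arc of color $c$ with a copy of $R_1$ in which each color $y$ is renamed $(c,y)$. This preserves the statements about path length and satisfiable formulas.

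Suppose $\varphi$ is unsatisfiable. Let a path of $R_{l+1}$ use a fraction $p'$ of the colors, and let the underlying path of $R_l$ use a fraction $p$. At most a fraction $1/M$ of the colors of $R_l$ occur more than $M$ times on the latter. Hence $p'\le p-\sigma(p-1/M)$. By induction, each path of $R_l$ uses a fraction at most $1/M+(1-\sigma)^{l-1}$. This is at most $\varepsilon$ for a constant $l$. ∎

We next add weights to the classical reduction from vertex cover to Hamiltonian cycle. A related reduction for strong connectivity appears in [21]. Here the cheap solution must also be a single closed walk.

**Lemma 4.** There is a constant $\beta>1$ with the following property. From $\varphi$ one can construct in polynomial time a simple digraph $Q$ with arc costs in $\{2,3,4\}$ and a polynomially bounded integer $K$. If $\varphi$ is satisfiable, $Q$ has a closed walk of cost exactly $K$ through all vertices. Otherwise, each strongly connected spanning subgraph costs at least $\beta K$. ⋄

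*Proof.* Take the graph of Theorem 4(ii), with $l$ edges and with isolated vertices removed. We may assume that $k$ is at most the number of vertices and that $l\le\Delta k$, since otherwise $\varphi$ is decided outright.

For each edge $e=\{u,v\}$, create a gadget on four vertices with arcs
$$p_{eu}\to q_{eu},\qquad p_{ev}\to q_{ev},\qquad p_{eu}\leftrightarrow p_{ev},\qquad q_{eu}\leftrightarrow q_{ev}.$$
Add a root $r$. For each vertex $u$ with edges $e_1,\dots,e_j$, add the *track*
$$r\to p_{e_1u},\quad q_{e_1u}\to p_{e_2u},\quad\dots,\quad q_{e_ju}\to r.$$
An arc costs 2 for each end other than $r$, plus 1 if it leaves $r$. Put $K=16l+k$.

Given a vertex cover of size exactly $k$, follow the tracks of its members. On the track of $u$, cross the gadget of $e=\{u,v\}$ directly if $v$ is in the cover, and along $p_{eu},p_{ev},q_{ev},q_{eu}$ otherwise. Every gadget vertex is visited once, so the walk costs $K$.

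Conversely, let $F$ be strongly connected and spanning. Call a gadget *regular* if each of its vertices has in-degree and out-degree one in $F$. If $a$ gadgets are irregular and $b$ arcs of $F$ leave $r$, then $F$ costs at least $16l+2a+b$.

Inside a regular gadget $F$ has no cycle, so it consists of paths from $p$-vertices to $q$-vertices. These are either the two direct arcs or one of the two four-vertex paths above. Thus $F$ enters the gadget on at least one track, and leaves it on exactly the tracks on which it enters.

Consequently, the ends of the irregular edges, together with the $b$ vertices whose tracks $F$ enters from $r$, form a vertex cover. If $\varphi$ is unsatisfiable, then $2a+b\ge\gamma k$. Take $\beta=1+(\gamma-1)/(16\Delta+1)$. ∎

A *$k$-system* consists of a set $U$ and $k$ acyclic digraphs, each with distinct terminals $s,t$. Their arcs are labeled by elements of $U$, with no label repeated within a digraph. A *solution* is a subset of $U$ that contains the labels of an $s$–$t$ path in each digraph. The next lemma is a form of the main theorem of [9]. Lemma 3 gives a short proof.

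**Lemma 5.** Fix $k\ge1$ and $\varepsilon>0$. From $\varphi$ one can construct in polynomial time a $k$-system and a polynomially bounded integer $K\geq 1$. If $\varphi$ is satisfiable, some solution has size at most $K$. Otherwise, every solution has size at least $(k-\varepsilon)K$. ⋄

*Proof.* For $k=1$, take a single arc and $K=1$. Given the system for $k$, take $R$ from Lemma 3. The new labels are the triples $(a,l,e)$, where $a$ is an arc of $R$, $1\le l\le K$ and $e\in U$. Such a label has the color of $a$.

Replace each old digraph by $N$ copies in series, one per color. In copy $c$, replace the arc labeled $e$ by parallel arcs carrying all labels $(a,l,e)$ of color $c$. Obtain one more digraph from $R$ by replacing each arc $a$ with $K$ bundles in series. The $l$th bundle consists of parallel arcs labeled $(a,l,e)$, $e\in U$.

If $\varphi$ is satisfiable, list an old solution as $e_1,\dots,e_K$, allowing repetitions. The labels $(a,l,e_l)$, with $a$ on a path that uses all colors, form a solution of size $NK$.

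Otherwise, the last digraph requires $NK$ labels that together have at most $\varepsilon N$ colors. Each other color requires at least $(k-\varepsilon)K$ labels. The total is at least $(k+1)(1-\varepsilon)NK$, and it remains to rescale $\varepsilon$. ∎

## V. Main Results

We first give the algorithms, and then show how little they can be improved.

**Theorem 5.** For discerning sensors, Problem 1 can be approximated within

- (i) $\rho+1$ on augmentation instances, which are therefore solved exactly when $\rho=0$;
- (ii) $\rho+2$ if $\rho\ge1$, and 3 if $\rho=0$;
- (iii) 2 if $\rho=0$ and the sensors have memory. ⋄

*Proof.* Strong connectivity and the $\rho+1$ conditions of Remark 1 are preserved by adding links, and an optimal design satisfies all of them.

For (i), take the free links together with a cheapest set for each condition. For (ii) with $\rho\ge1$, apply Lemma 2(ii) to one of the $\rho$ nonzero eigenvalues, and Lemma 2(i) to the other $\rho$ conditions. If $\rho=0$, combine a cheapest set for (H$_0$) with the 2-approximation for strong connectivity [4]. For (iii), apply Lemma 2(ii) with $\lambda=0$. ∎

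Using [5, Theorem 1.3] in place of [4] lowers the factor 3 to a constant slightly below 3.

In the constructions below, unlisted links cost $\infty$, and we may assume that a design contains all free links. Two gadgets control the cycle covers.

- To *lock* a sensor $x$, add a sensor $x'$ and free links $x\leftrightarrow x'$. Every cycle cover must use this 2-cycle.
- To make $x$ *optional*, add sensors $x_1,x_2$ and free links $x\to x_1$, $x_1\leftrightarrow x_2$ and $x_2\to x$. A cycle cover either uses the triangle, or uses $x_1\leftrightarrow x_2$ and covers $x$ elsewhere.

**Theorem 6.** There is $\delta>0$ such that Problem 1 for memoryless sensors has no $(2+\delta)$-approximation unless P = NP. This holds for either sensor type, even if $\mathbf A=[1]$, every $\mathbf c_i=1$, and all costs lie in $\{0,2,3,4,\infty\}$. ⋄

*Proof.* Every sensor measures the plant state directly. By Lemma 1 for discerning sensors and Theorem 1 for radio sensors, feasibility means strong connectivity together with a cycle cover.

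Take $Q$, its root $r$, and $K$ from Lemma 4. Fix $\varepsilon$ with $(1-\varepsilon)\beta>1$, and take $R$ from Lemma 3 for the same $\varphi$. Let $Q^*$ consist of copies $Q_c$ of $Q$, one per color, that share only $r$.

*Unroll* $Q_c$ into an acyclic digraph with vertices $(u,l)$, $0\le l\le K$. Each arc $u\to u'$ of cost $\omega$ gives arcs $(u,l)\to(u',l+\omega)$ of cost $\omega$, for $l+\omega\le K$. Paths from $(r,0)$ to $(r,K)$ correspond to closed walks at $r$ of cost $K$. We say that $(u,l)$ *lies over* $u$.

Obtain $D$ from $R$ by replacing each arc of color $c$ with a fresh unrolled copy of $Q_c$, attached at $(r,0)$ and $(r,K)$. The new arcs inherit the color $c$. Every $s$–$t$ path of $D$ costs $NK$.

The vertices and arcs of $D$ become sensors and links. Add a free link $t\to s$, and make every vertex of $D$ except $s$ optional. For each vertex $u$ of $Q^*$, add a locked hub over $u$, joined by free links in both directions to the vertices of $D$ over $u$. A gadget sensor lies over the same vertex as the sensor to which it is attached. A design $E$ then has two properties.

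1. It contains a cycle cover if and only if it contains an $s$–$t$ path of $D$. Indeed, the cycle through $s$ can use neither hubs nor gadget sensors, and all other vertices of $D$ are optional.
2. It is strongly connected if and only if, for each $c$, its links of color $c$ project onto a strongly connected spanning subgraph of $Q_c$. Indeed, free links join only sensors over the same vertex and connect these strongly, and the copies $Q_c$ share only $r$.

If $\varphi$ is satisfiable, follow a path of $R$ that uses all colors, and take the walk of Lemma 4 on each of its arcs. This design is feasible and costs $NK$.

If $\varphi$ is unsatisfiable, property 1 forces a cost of $NK$ within at most $\varepsilon N$ colors. Property 2 forces a cost of $\beta K$ in each other color. Hence
$$\mathrm{OPT}\ge\big(1+(1-\varepsilon)\beta\big)NK,$$
and any positive $\delta<(1-\varepsilon)\beta-1$ will do. ∎

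**Remark 2.** On these instances, feasibility coincides with the condition of [1, Theorem 4]. Together, Theorems 5(iii) and 6 separate discerning sensors with and without memory: a factor available for every plant with $\rho=0$ becomes unattainable for a scalar plant. ⋄

**Theorem 7.** Fix $\rho\ge1$ and $\varepsilon>0$. Unless P = NP, Problem 1 for memoryless discerning sensors has no $(\rho+1-\varepsilon)$-approximation. This holds even for augmentation instances with $\mathbf A$ diagonal and invertible, $\mathbf C$ binary, and costs in $\{0,1,\infty\}$. Thus Theorem 5(i) is optimal. ⋄

*Proof.* Take a $(\rho+1)$-system from Lemma 5, with vertex-disjoint digraphs $D_0,\dots,D_\rho$ and terminals $s_j,t_j$. We encode $D_j$ in the condition (H$_j$).

*The core.* Each vertex of each $D_j$ is a sensor. For each label $e$, add sensors $a_e,b_e$ and a link $a_e\to b_e$ of cost 1. For each arc $p\to q$ labeled $e$, add free links $p\to a_e$ and $b_e\to q$.

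Let $\mathcal X_j$ consist of the vertices of $D_j$ and all $a_e,b_e$. A design has an $s_j$–$t_j$ path inside $\mathcal X_j$ exactly when it buys the labels of an $s_j$–$t_j$ path of $D_j$.

Add a free link $t_0\to s_0$, make every sensor of $\mathcal X_0\setminus\{s_0\}$ optional, and lock the vertices of $D_1,\dots,D_\rho$. Let $\mathcal X$ be the set of all sensors created so far.

*Relays.* For each $x\in\mathcal X$, add a *relay* $\hat x$ and a *partner* $\check x$. Add free links $x\to\hat x$ and $\check x\to\hat x$, and free links from $\hat x$ to all other sensors. The free links are now strongly connected. The relays play the role of the padding in [22].

*The plant.* For $1\le j\le\rho$, put
$$S_j=\{s_j\}\cup(\mathcal X\setminus\mathcal X_j)\cup\{\hat x:x\in\mathcal X_j\setminus\{t_j\}\}.$$
For each $j$ and each $i\in S_j$, create one state with eigenvalue $j$, assigned to sensor $i$. Create one more state with eigenvalue $\rho+1$, assigned to all sensors. Each sensor measures the sum of its states. This diagonal plant is observable, has the prescribed $\rho$, and satisfies $d_j(T)=|S_j\setminus T|$.

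We show that, for $0\le j\le\rho$, (H$_j$) holds exactly when there is an $s_j$–$t_j$ path inside $\mathcal X_j$.

*The case $j=0$.* Partners are adjacent only to relays, and there are equally many of each. Every cycle cover therefore covers them separately from the core, and the cycles $\hat x\leftrightarrow\check x$ do so for free. As in Theorem 6, the core has a cycle cover exactly when $\mathcal X_0$ contains an $s_0$–$t_0$ path.

*The case $j\ge1$.* Here (H$_j$) reads $|\mathcal N(T)\setminus T|\ge|S_j\setminus T|$.

Suppose the path exists. Extend it to $\hat t_j$, and add the paths $x\to\hat x$ for $x\in\mathcal X\setminus\mathcal X_j$ and the trivial paths at the remaining relays. These paths are disjoint, one starts at each member of $S_j$, and all end at relays. For nonempty $T$, each path that starts outside $T$ contains a vertex of $\mathcal N(T)\setminus T$. This is the vertex before its first entry into $T$ or, if it never enters $T$, its final relay. Hence (H$_j$) holds.

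Suppose the path does not exist. Let $T$ consist of the sensors that reach $t_j$ inside $\mathcal X_j$, the relays outside $S_j$, and all partners. Then $T\cap S_j=\emptyset$ and $\mathcal N(T)\setminus T\subseteq S_j\setminus\{s_j\}$. Hence (H$_j$) fails.

By Lemma 1 and Remark 1, OPT equals the minimum size of a solution of the system. Lemma 5, applied with $\varepsilon/2$, completes the proof. ∎

Finally, we turn to radio sensors. The *directed Steiner tree* problem asks for a cheapest arc set through which a given root reaches given terminals.

**Theorem 8.** An $\alpha$-approximation for directed Steiner tree gives an $(\alpha+3)$-approximation for Problem 1 with radio sensors. Conversely, directed Steiner tree on $\nu$ vertices reduces, with costs preserved, to Problem 1 with $2\nu$ memoryless radio sensors and $\mathbf A=\operatorname{diag}(0,1)$. ⋄

*Proof.* Taking $\mathbf x=0$, Theorem 1 shows that a feasible $E$ is strongly connected and contains a cycle cover. Consider any $E$ with these two properties, and any cycle cover $M\subseteq E$.

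For almost all weights, every sensor observes the eigenvectors with $\mathbf v=0$, and $\lambda\mathbf I-\mathbf W$ is invertible for each $\lambda\in\operatorname{spec}(\mathbf A)$. Sensor $i$ then succeeds exactly when
$$z_i=\mathbf e_i^\intercal(\lambda\mathbf I-\mathbf W)^{-1}\mathbf C\mathbf v\neq0\tag{3}$$
for every eigenpair $(\lambda,\mathbf v)$ of $\mathbf A$ with $\mathbf c_i^\intercal\mathbf v=0$. This is impossible if some $d_\lambda(\{i\})\ge2$, so assume that all these numbers are at most one.

For $\lambda\ne0$, condition (3) holds for almost all weights. To see this, put unit weights on a shortest path from the support of $\mathbf C\mathbf v\neq0$ to $i$, and zero weights elsewhere.

For $\lambda=0$, let $\pi(j)$ be the successor of $j$ in $M$. Form an auxiliary digraph with an arc $k\Rightarrow j$ for each link $k\to\pi(j)$. The links of $M$ become loops. When $d_0(\{i\})=1$, let $\mathbf v_i$ span the corresponding space, and put
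$$Z_i=\{j:\mathbf c_{\pi(j)}^\intercal\mathbf v_i=0\}.$$
Row $\pi(j)$ of (2) becomes
$$\sum_{k\Rightarrow j}w_{\pi(j)k}z_k=-\mathbf c_{\pi(j)}^\intercal\mathbf v_i.$$

If all vertices that reach $i$, including $i$ itself, lie in $Z_i$, their equations form a homogeneous and generically nonsingular subsystem. Then $z_i=0$. Otherwise, put unit weights on $M$ and on a shortest auxiliary path from $V\setminus Z_i$ to $i$, and zero weights elsewhere. This gives an invertible $\mathbf W$ and $z_i\neq0$. Thus $E$ is feasible if and only if
$$\text{each } i\text{ with }d_0(\{i\})=1\text{ is reachable from }V\setminus Z_i\text{ in the auxiliary digraph.}\tag{4}$$

*(Algorithm)* Buy a cheapest cycle cover $M$ and a 2-approximate strongly connected subgraph. Their total cost is at most $3\cdot\mathrm{OPT}$.

Two sets $Z_i$ and $Z_{i'}$ are equal or disjoint. Indeed, a common element $j$ forces $\mathbf v_i$ and $\mathbf v_{i'}$ to be parallel, because $d_0(\{\pi(j)\})\le1$. Keep the auxiliary arcs inside each set, move the tails of the arcs entering each set to a new root, and delete all other arcs.

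Condition (4) now says that the root reaches every $i$ with $i\in Z_i$. An optimal design together with $M$ is feasible, and $M$ contributes only loops. So this Steiner instance has a solution of cost at most OPT, and we add an $\alpha$-approximate one.

*(Reduction)* Take a Steiner instance whose root $r$ is not a terminal. For each vertex $u$, create sensors $u,u'$ and free links $u\leftrightarrow u'$. Add free links $r\leftrightarrow u$ for $u\ne r$. Each arc $a\to b$ becomes a link $a\to b'$ of the same cost. Put $\mathbf c_i^\intercal=(1,1)$ if $i=r'$ or $i$ is an unprimed nonterminal, and $\mathbf c_i^\intercal=(0,1)$ otherwise.

The free links are strongly connected and contain the cycle cover that swaps each $u$ with $u'$. Apart from loops, the auxiliary arcs are the purchased arcs $a\Rightarrow b$ and the free arcs $r\Rightarrow u'$ and $u\Rightarrow r'$, for $u\neq r$.

Condition (4) concerns the terminals and the sensors $u'\neq r'$, and the latter are reached from $r$ for free. The only unprimed member of $V\setminus Z_i$ is $r$, and primed vertices reach no other vertex. Hence (4) holds exactly when the purchased arcs connect $r$ to all terminals. ∎

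**Remark 3.** Directed Steiner tree contains set cover, so memoryless radio sensors admit no constant factor unless P = NP [23]. Suppose, further, that CNF satisfiability on inputs of length $L$ has no $2^{O(L^{1-\theta})}$-time algorithm for any $\theta>0$. Then [24, Theorem 2], obtained concurrently by other authors listed there, also excludes the factor $2^{(\log m)^{1-\varepsilon}}$ for every fixed $0<\varepsilon<1$. ⋄

## VI. Illustrative Example

Consider the five-state plant of [1], with generic entries, $\mathbf C=\mathbf I_5$, and state graph
$$x_1\to x_2\leftarrow x_3\leftrightarrow x_4\leftrightarrow x_5.$$
The kernel of $\mathbf A$ is spanned by $\mathbf e_2$ and a vector with support $\{1,3,5\}$. Thus $d_0(\{4\})=2$, and $d_0(\{i\})=1$ for the other sensors. For discerning sensors, (H$_0$) requires three links into sensor 4 and two into each other sensor. This certifies that the eleven links found in [1] cannot be reduced.

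To see the effect of $\rho$, take $\mathbf C=\mathbf I_3$ and memoryless discerning sensors. If $\mathbf A=\operatorname{diag}(1,2,3)$, a directed triangle is feasible. If $\mathbf A=\mathbf I_3$, the sparsity pattern is unchanged, so the triangle still meets the condition of [1, Theorem 4]. However, $d_1(\{i\})=2$, and (H$_1$) requires all six links.

## VII. Conclusions

We have bounded the approximability of communication design for limited communication decentralized estimation, with lower bounds that assume P ≠ NP. For memoryless discerning sensors, the best factor on augmentation instances is exactly $\rho+1$. For generic plants and discerning sensors, removing memory moves the best factor from at most 2 to strictly above 2. For memoryless radio sensors, no constant factor exists.

Two gaps remain for memoryless discerning sensors on unrestricted instances. The best factor lies in $(2,3]$ when $\rho=0$, with the upper end excluded by [5], and in $[\rho+1,\rho+2]$ when $\rho\ge1$. Our lower bounds use directed costs and forbidden links, so they do not address symmetric or metric costs.

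## References

[1] A. B. Alexandru, S. Pequito, A. Jadbabaie, and G. J. Pappas, "On the limited communication analysis and design for decentralized estimation," arXiv:1801.05849.

[2] A. B. Alexandru, S. Pequito, A. Jadbabaie, and G. J. Pappas, "Decentralized observability with limited communication between sensors," arXiv:1609.02651.

[3] M. Doostmohammadian, H. R. Rabiee, and U. A. Khan, "Structural cost-optimal design of sensor networks for distributed estimation," arXiv:1804.01799.

[4] G. N. Frederickson and J. JáJá, "Approximation algorithms for several graph augmentation problems," *SIAM J. Comput.*, 1981.

[5] M. Hajiaghayi and C. Yun, "Breaking long-standing barriers for minimum strongly connected spanning subgraphs," arXiv:2611.35563.

[6] S. Kruzick, S. Pequito, S. Kar, J. M. F. Moura, and A. P. Aguiar, "Structurally observable distributed networks of agents under cost and robustness constraints," arXiv:1702.02597.

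[7] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928.

[8] M. Pajic, R. Mangharam, G. J. Pappas, and S. Sundaram, "Topological conditions for in-network stabilization of dynamical systems," *IEEE J. Sel. Areas Commun.*, 2013.

[9] A. Khodaverdian, B. Weitz, J. Wu, and N. Yosef, "Steiner network problems on temporal graphs," arXiv:1609.04918.

[10] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, 1974.

[11] H. Perfect, "Independence spaces and combinatorial problems," *Proc. London Math. Soc.*, 1969.

[12] A. Frank, "Rooted k-connections in digraphs," *Discrete Appl. Math.*, 2009.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

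[15] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[16] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[17] A. Frank and É. Tardos, "An application of submodular flows," *Linear Algebra Appl.*, 1989.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[20] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *Proc. STOC*, 2003.

[21] S. Khuller, B. Raghavachari, and N. Young, "Approximating the minimum equivalent digraph," *SIAM J. Comput.*, 1995.

[22] G. Kortsarz, R. Krauthgamer, and J. R. Lee, "Hardness of approximation for vertex-connectivity network design problems," *SIAM J. Comput.*, 2004.

[23] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC*, 2014.

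[24] A. Belgi and Z. Nutov, "Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree," arXiv:2612.31515.
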